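# Confidence sets of minimal volume in high-dimensional PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets for a spectral projector of the covariance matrix $\Sigma$ of $n$ Gaussian observations in $\mathbb R^p$. We introduce a statistic whose law at the true projector is free of $\Sigma$ for all $n$ and $p$, and prove that inverting it yields sets of asymptotically minimal volume. No procedure, even one that is told all eigenvalues of $\Sigma$, can reduce the volume radius by a fixed factor without losing its coverage entirely. The bound is non-asymptotic and applies for $p\ll n$, $p\asymp n$ and $p\gg n$. When $p/n$ converges we compute the minimal radius and show that it is attained by a Wald ellipsoid with an explicit correction of the Fisher information.

## 1 Introduction

Principal component analysis (PCA) summarises a covariance matrix by a few of its eigenspaces. The uncertainty of this summary is expressed by confidence sets for the corresponding spectral projectors. For Gaussian data in fixed dimension $p$, Anderson [1] derived Wald ellipsoids for this purpose. Their classical justification is that likelihood-based regions are asymptotically the smallest ones [26].

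For growing $p$ there are two main lines of work. In the effective rank setting, Koltchinskii and Lounici [9, 10] obtained normal approximations and pivots for the Frobenius error of the empirical projector, and resampling methods were analysed in [8, 15, 22]. Löffler [12] proved a Berry–Esseen bound for the plug-in Wald statistic. It needs a lower bound on the smallest eigenvalue and, in the spiked model, $p=o(n^{2/3})$. In spiked models with $p\asymp n$, tests for eigenspaces have been built from limit theorems of random matrix theory [2, 25, 28]. Finite-sample benchmarks come from the exact density of the sample eigenvectors [21] and from sampling the posterior under a uniform prior on the eigenvectors [27].

These works calibrate a chosen statistic or region. They leave open the question that motivates Wald ellipsoids in the first place: how small can a confidence set be, and which set is smallest? Once $p\asymp n$, the Fisher information cannot be estimated consistently in operator norm, and it is not clear that one can do as well without knowing the spectrum as with it.

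We answer this question for projectors of fixed rank. Our main result is that a single, exactly pivotal statistic produces sets as small as those of an oracle who knows every eigenvalue, up to a factor $1+o(1)$ in volume radius. No sample splitting or estimate of the nuisance spectrum is used. We then identify the quantity that replaces the Fisher information when $p\asymp n$. To our knowledge these are the first results on minimal-volume confidence sets in PCA with growing dimension.

Several ingredients are known. Exact tests of an eigenvector based on the independence of principal components go back to Mallows [13], and related score tests in fixed dimension are studied in [7, 18]. Our statistic localises Mallows' statistic in the spectrum, in the manner of Bartlett's cumulative periodogram test [3]. The limiting overlaps between sample and population eigenvectors are due to Ledoit and Péché [11], and to Noiry [16] for a spike. Monasson and Villamaina [14] observed that non-leading sample eigenvectors carry information on the leading component. The reversed relative entropy in Theorem 2.2 is familiar from large deviations of spectral measures [6].

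### 1.1 Set-up & notation

The rows of the $n\times p$ matrix $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, and $\hat\Sigma=X^TX/n$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$, with eigenvectors $\theta_j$, and we put $\lambda_j=0$ for $j>p$. The sample versions are $\hat\lambda_j,\hat\theta_j$.

Fix an index set $\mathcal J$ of size $1\le m<n\wedge p$ that does not split a multiple eigenvalue, and let
$$P_*=\sum_{j\in\mathcal J}\theta_j\theta_j^T,\qquad \hat P=\sum_{j\in\mathcal J}\hat\theta_j\hat\theta_j^T .$$
This covers a single eigenspace as well as the leading principal subspace of rank $m$. We list the $\lambda_j$, $j\in\mathcal J$, in decreasing order as $\Lambda=\operatorname{diag}(\lambda_{(1)},\dots,\lambda_{(m)})$.

Let $\mathcal G$ be the set of orthogonal projectors of rank $m$, and $\operatorname{vol}$ its invariant probability measure. The *volume radius* of $\mathcal D\subset\mathcal G$ is
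$$\operatorname{rad}(\mathcal D)=\operatorname{vol}(\mathcal D)^{1/(m(p-m))}.$$
For $m=1$, a cap of angle $\phi$ has radius $\sin\phi+o(1)$ as $p\to\infty$. The expected volume of a confidence set is the probability that it contains a uniformly chosen false projector [20].

For $P\in\mathcal G$ and $q=p-m$, let $a_1(P)\ge\dots\ge a_m(P)$ and $\mu_1(P)\ge\dots\ge\mu_q(P)$ be the eigenvalues of the compressions of $\hat\Sigma$ to the range and the kernel of $P$. We put $\mu_k(P)=0$ for $k>q$. The $n\times n$ matrix $A_P=X(I-P)X^T/n$ has eigenvalues $\mu_1(P),\dots,\mu_n(P)$. Write
$$s_P(z)=\tfrac1n\operatorname{tr}(A_P-z)^{-1},\qquad \hat s(z)=\tfrac1n\operatorname{tr}(XX^T/n-z)^{-1}.$$
The product of the squared cosines of the principal angles between $P$ and $\hat P$ is denoted by $\operatorname{ov}(P)$.

A *competitor* is any measurable random set $\mathcal D(X)\subset\mathcal G$, and it may depend on $\lambda_1,\dots,\lambda_p$. We write $\mathbb P$ for probability under $\Sigma$. We write $\mathbf P$ for probability when $(\Sigma,P_*)$ is replaced by $(O\Sigma O^T,OP_*O^T)$, with $O$ a Haar orthogonal matrix. A competitor with coverage $1-\alpha$ at every rotation of $\Sigma$ has $\mathbf P$-coverage $1-\alpha$. For rotation equivariant competitors, $\mathbf P$ may be replaced by $\mathbb P$ below.

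Throughout, $\beta\in(0,1)$ is fixed. Constants $C,c$ and those implicit in $\lesssim$ depend only on $m$ and $\beta$.

## 2 Main result

For $P_*=\theta_r\theta_r^T$, Anderson's Wald statistic at a candidate $\theta$ is
$$n\sum_j\frac{(\hat\lambda_r-\hat\lambda_j)^2}{\hat\lambda_r\hat\lambda_j}\langle\theta,\hat\theta_j\rangle^2. \tag{2.1}$$
The statistic in [12] is (2.1) multiplied by $\langle\theta,\hat\theta_r\rangle^2$. The weights are plug-in estimates of the Fisher information.

We avoid choosing weights. If $P$ is the true projector, the column space of $XP$ is uniformly distributed and independent of $A_P$, so it spreads evenly over the spectrum of $A_P$. We test this on every spectral window.

Let the columns of $U_P\in\mathbb R^{n\times m}$ be an orthonormal basis of the column space of $XP$. For an interval $\mathcal I$ meeting the spectrum of $A_P$, let $\Pi_{\mathcal I}$ be the corresponding spectral projector of $A_P$. Define
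$$T(P)=\max_{\mathcal I}\frac{\|nU_P^T\Pi_{\mathcal I}U_P-(\operatorname{tr}\Pi_{\mathcal I})I_m\|}{\sqrt{\operatorname{tr}\Pi_{\mathcal I}}},$$
with $T(P)=\infty$ if $XP$ has rank less than $m$.

**Lemma 2.1.** *The law of $T(P_*)$ depends only on $(n,p,m)$. Moreover, $\mathbb P(T(P_*)>C_0\log n)\le1/n$ for a constant $C_0$.*

Let $c_\alpha$ be the $(1-\alpha)$-quantile of this law, which can be simulated. The set
$$\mathcal C=\{P\in\mathcal G:T(P)\le c_\alpha\}$$
contains $P_*$ with probability at least $1-\alpha$, for all $n$, $p$ and $\Sigma$. The same is true for every other invariant subspace of rank $m$, so we must say which one is meant. This can be done through its eigenvalues or through its position relative to $\hat P$:
$$\mathcal C_\Lambda=\Big\{P\in\mathcal C:\max_i\Big|\frac{a_i(P)}{\lambda_{(i)}}-1\Big|\le\frac{\log n}{\sqrt n}\Big\},\qquad \mathcal C_\tau=\{P\in\mathcal C:\operatorname{ov}(P)\ge\tau\}.$$
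The first is the section at $\Lambda$ of a joint confidence region for the projector and its eigenvalues. The second uses only the data.

**Theorem 2.1.** *Let $1/n\le\alpha<1$ and $0<\tau\le1$. For a sufficiently large constant $C$ put*
$$L=\log\frac{\lambda_1}{\lambda_p}+\frac{\lambda_{\lceil\beta n\rceil}}{\lambda_p},\qquad \varepsilon(\tau)=\frac{C(\log n)^{5/2}(L+\log n)}{\tau\sqrt{n\wedge p}}.$$

*(i) If $\varepsilon(1)\le1$, then $\mathbb P(P_*\in\mathcal C_\Lambda)\ge1-\alpha-C/n$, and every competitor satisfies*
$$\mathbf P\big(P_*\in\mathcal D,\ \operatorname{rad}(\mathcal D)\le e^{-\varepsilon(1)}\operatorname{rad}(\mathcal C_\Lambda)\big)\le C/n .$$

*(ii) Suppose that $\varepsilon(\tau)\le1$ and $\max\mathcal J\le\beta n$, and let $\zeta=\mathbb P(\operatorname{ov}(P_*)<\tau)$. Then $\mathbb P(P_*\in\mathcal C_\tau)\ge1-\alpha-\zeta$, and every competitor satisfies*
$$\mathbf P\big(P_*\in\mathcal D,\ \operatorname{rad}(\mathcal D)\le e^{-\varepsilon(\tau)}\operatorname{rad}(\mathcal C_\tau)\big)\le C/n+\zeta .$$

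Thus a competitor that is smaller by the factor $e^{-\varepsilon}$ almost never contains the truth. The comparison holds at each individual spectrum. Part (i) needs no eigengap and applies also to eigenvectors in the bulk.

If $p<\beta n$, the second term in $L$ vanishes and only the logarithm of the condition number enters. In the spiked model with a fixed number of spikes of at most polynomial size, $L=O(\log n)$. Then $\varepsilon(1)\to0$ as soon as $n\wedge p\gg(\log n)^7$, whatever the ratio $p/n$. For $\lambda_j\asymp j^{-a}$ we have $L=O(\log p+(p/n)^a)$. This covers $(\log n)^7\ll p=O(n)$ for every $a>0$, while [12] requires $p^{3/2+a}=o(n)$. For exponentially decaying eigenvalues the coverage statements remain valid, but the theorem gives no optimality.

In (ii) one may take $\tau=(n\wedge p)^{-1/4}$, so PCA need not be consistent. It suffices that $\operatorname{ov}(P_*)$ stays away from zero. This holds for spikes above the phase transition [19]. For consecutive indices it also follows from the Davis–Kahan theorem under the gap condition of [12].

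We next determine the minimal radius and an optimal shape. Assume:

**(A)** $m$ and $\alpha$ are fixed, $p/n\to\gamma\in(0,\infty)$, and $\Lambda=\lambda I_m$ with $\lambda$ fixed. The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$ and their empirical distribution converges.

Under (A), the empirical spectral distribution of $\hat\Sigma$ converges in probability to a law $F$ [23]. Hence $\hat s(z)\to s(z)=\gamma\int(x-z)^{-1}dF(x)-(1-\gamma)/z$ on the upper half-plane $\mathbb C^+$. The function $s$ extends continuously to $\mathbb R\setminus\{0\}$ [24]. Define a probability measure $\nu$ (its existence is part of the proof) and a number $R$ by
$$\int\frac{d\nu(x)}{z-x}=\frac1{z(1+\lambda s(z))},\qquad R=\exp\Big(-\frac12\operatorname{KL}(F\,\|\,\nu)\Big).$$
Let $\mathcal C'$ denote $\mathcal C_\Lambda$. If $\max\mathcal J\le\beta n$ and $\zeta\to0$ for $\tau=n^{-1/4}$, it may also denote $\mathcal C_\tau$.

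**Theorem 2.2.** *Assume (A) and let $\delta>0$.*

*(i) We have $\mathbb P(\operatorname{rad}(\mathcal C')\ge R+\delta)\to0$, while $\mathbf P(P_*\in\mathcal D,\ \operatorname{rad}(\mathcal D)\le R-\delta)\to0$ for every sequence of competitors.*

*(ii) Let $\gamma\ne1$ and let $\tilde\lambda$ be a consistent estimator of $\lambda$. Put*
$$\iota_j=\frac{\hat\lambda_j}{\tilde\lambda}\big|1+\tilde\lambda\hat s(\hat\lambda_j+i\eta)\big|^2\ \text{ if }\hat\lambda_j>0,\qquad \iota_j=\Big(\frac pn-1\Big)\big(1+\tilde\lambda\hat s(0)\big)\ \text{ if }\hat\lambda_j=0 .$$
*For every sufficiently small fixed $\eta>0$, the ellipsoid*
$$\mathcal E=\Big\{P\in\mathcal G:n\sum_j\iota_j\|P\hat\theta_j\|^2\le(1+\delta)mp\Big\}$$
*satisfies $\mathbb P(P_*\in\mathcal E)\to1$ and $\operatorname{rad}(\mathcal E)^2\le(1+2\delta)R^2+o_{\mathbb P}(1)$.*

Lemma 3.5 supplies an estimator $\tilde\lambda$ whenever $\mathcal C'=\mathcal C_\tau$ is allowed. Replacing $\hat s(z)$ by its fixed-dimension limit $-1/z$, with $\eta=0$ and $\tilde\lambda=\hat\lambda_r$, turns $\iota_j$ into the weights of (2.1). So $\iota_j$ is the high-dimensional substitute for the Fisher information. The proof shows that
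$$f(x):=\frac{dF}{d\nu}(x)=\frac{x\,|1+\lambda s(x)|^2}{\gamma\lambda},\qquad x>0. \tag{2.2}$$

Consider the spiked model $\Sigma=I+d\,\theta\theta^T$ with $\gamma<1$ and $d>\sqrt\gamma$. Here $\lambda=1+d$ and $\hat\lambda_1\to\psi=\lambda(1+\gamma/d)$. The Marchenko–Pastur equation gives $f(x)=d(\psi-x)/(\gamma\lambda)$ on the support of $F$, and $\int(\psi-x)^{-1}dF=1/(d+\gamma)$. Integrating the latter identity in $d$ yields
$$R^2=\frac{\gamma\lambda}{d(d+\gamma)}\exp\Big(-\frac1d+\frac1\gamma\log\Big(1+\frac\gamma d\Big)\Big).$$
The first factor is the limit of $1-\langle\theta,\hat\theta_1\rangle^2$ [19], that is, the squared radius of a perfectly calibrated Frobenius ball around $\hat P$. The second factor is less than one, so that ball is exponentially too large in volume.

Recalibrating (2.1) does not give an optimal set either. Let $w(x)=(\psi-x)^2/(\psi x)$. The correct threshold for (2.1) divided by $n$ tends to $\int w\,d\nu$. For large $d$ the resulting ellipsoid lies inside the unit ball in the coordinates $\langle\theta,\hat\theta_j\rangle$, $j\ge2$. Its squared radius therefore tends to $\int w\,d\nu\big/\exp\int\log w\,dF$. The ratio of this to $R^2$ tends to $e^{-1}(1-\gamma)^{-1/\gamma}$ as $d\to\infty$. This is about $1.47$ for $\gamma=0.5$ and $4.75$ for $\gamma=0.9$.

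Finally, a restriction such as $\zeta\to0$ is unavoidable for sets that use only the data. Suppose that $\mathcal D$ has coverage $1-\alpha$ for all $\theta$ and all $d\in(0,\sqrt\gamma)$. Letting $d\to0$ gives $\mathbb E\operatorname{vol}(\mathcal D)\ge1-\alpha$ under $\Sigma=I$. For fixed $d<\sqrt\gamma$, this law and $\mathbf P$ are mutually contiguous [17]. Hence $\operatorname{rad}(\mathcal D)\ge1-o(1)$ with $\mathbf P$-probability bounded away from zero, although $R<1$.

## 3 Proofs

The main step is to show that the oracle's posterior density is almost as large at every accepted projector as at the true one. Since the density integrates to one, this bounds the volume of the accepted set. We write $\gamma_n=p/n$ and $\eta=\operatorname{Im}z$, and begin with some standard facts.

*Gaussian matrices* [5]. For $k\le n$, the singular values of a standard Gaussian $n\times k$ matrix $\Gamma$ lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. Consequently, for any $k$ and with the same probability,
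$$\|\Gamma^T\Gamma/n-I\|\le2y+y^2,\qquad y=(\sqrt k+x)/\sqrt n. \tag{3.1}$$

*Interlacing.* The eigenvalue counting functions of $A_P$, $A_{P'}$ and $XX^T/n$ differ pairwise by at most $m$. Hence
$$|\operatorname{tr}g(A_P)-\operatorname{tr}g(A_{P'})|\le m\int_0^\infty|g'|,\qquad |s_P-s_{P'}|\vee|s_P-\hat s|\le\frac{\pi m}{n\eta}. \tag{3.2}$$

*Ellipsoids.* For $S$ positive definite, $\det(S)^{m/2}\det(V^TSV)^{-p/2}$ is a probability density on $\mathcal G$, where $P=VV^T$ and $V^TV=I_m$ [4]. By the arithmetic–geometric mean inequality,
$$\operatorname{vol}\{P:\operatorname{tr}(PS)\le my\}\le y^{mp/2}\det(S)^{-m/2}. \tag{3.3}$$

*Logarithms.* Complex symmetric matrices with positive definite imaginary part form a convex set. On this set $\operatorname{tr}\operatorname{Log}$, with the principal branch, is a continuous logarithm of the determinant. Following the segment between two such $m\times m$ matrices gives
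$$\operatorname{tr}\operatorname{Log}G'-\operatorname{tr}\operatorname{Log}G=\operatorname{tr}\operatorname{Log}(I+\Xi)\quad\text{if }\ \Xi=G^{-1}(G'-G),\ \|\Xi\|\le\tfrac12 . \tag{3.4}$$
The right side is $2m$-Lipschitz in $\Xi$ on this ball.

*Schur complements.* Write $P=VV^T$ with $V^T\hat\Sigma V=a=\operatorname{diag}(a_i(P))$, and put $H_P(z)=(V^T(z-\hat\Sigma)^{-1}V)^{-1}$. If $a$ is invertible we take $U_P=XVa^{-1/2}/\sqrt n$. Then $H_P=a^{1/2}G_Pa^{1/2}$, where
$$G_P=z\big(a^{-1}+U_P^T(A_P-z)^{-1}U_P\big)=za^{-1}-I+U_P^TA_P(A_P-z)^{-1}U_P. \tag{3.5}$$
For $z\in\mathbb C^+$ both $H_P$ and $G_P$ have positive definite imaginary part, and
$$\sum_{k\le p}\operatorname{Log}(z-\hat\lambda_k)-\sum_{k\le q}\operatorname{Log}(z-\mu_k(P))=\operatorname{tr}\operatorname{Log}H_P=\operatorname{tr}\operatorname{Log}G_P+\log\det a. \tag{3.6}$$
Indeed, all three expressions are continuous logarithms of $\det H_P$, and their imaginary parts tend to $m\pi/2$ as $z\to i\infty$. The first equality holds for every $P\in\mathcal G$.

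The following lemma converts bounds on such logarithms into bounds on eigenvalues.

**Lemma 3.1.** *Let $(x_k)$ and $(x_k')$ be equally long lists of nonnegative numbers whose counting functions differ by at most $2m$. Put $\Delta(z)=\sum_k[\operatorname{Log}(z-x_k)-\operatorname{Log}(z-x_k')]$. Let $t,\delta>0$, and suppose that $|\Delta(te^{i\varphi})|\le\delta/\sin\varphi$ for all $\varphi\in(0,\pi)$ with $\sin\varphi\ge\delta$. Then*
$$\Big|\sum_k(x_k'\wedge t-x_k\wedge t)\Big|\lesssim t\delta\log(2+1/\delta).$$

*Proof.* The sum is the integral over $[0,t]$ of the difference of the counting functions. It is thus at most $2mt$ in modulus, which settles the case $\delta\ge1/2$.

Let $\delta<1/2$. Using the primitive $(z-x)\operatorname{Log}(z-x)-z$ on the upper half circle from $t$ to $-t$, we find
$$\operatorname{Im}\int\operatorname{Log}(z-x)\,dz=-\pi(t+x\wedge t).$$
So the sum is bounded by $(t/\pi)\int_0^\pi|\Delta(te^{i\varphi})|\,d\varphi$. The angles with $\sin\varphi\ge\delta$ contribute $O(\delta\log(1/\delta))$ to this integral. As in (3.2), $|\Delta'(z)|\le2\pi m/\eta$. For $\varphi<\varphi_0=\arcsin\delta$ this gives $|\Delta(te^{i\varphi})|\le1+C\log(\varphi_0/\varphi)$, and similarly near $\pi$. These angles contribute $O(\delta)$. ∎

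**Proof of Lemma 2.1.** The matrices $XP_*$ and $X(I-P_*)$ are independent, and the column space of $XP_*$ is uniformly distributed. Almost surely $A_{P_*}$ has $n\wedge q$ simple positive eigenvalues, and its other eigenvalues are zero.

Condition on $A_{P_*}$ and work in its eigenbasis. Then $T(P_*)$ is a fixed function of $\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $n\times m$ matrix. This proves the first claim.

Let $\Gamma_{\mathcal K}$ consist of the rows in an index interval $\mathcal K$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
$$\|\Gamma_{\mathcal K}^T\Gamma_{\mathcal K}-|\mathcal K|I\|\lesssim\sqrt{|\mathcal K|}\log n\quad\text{for all }\mathcal K.$$
In particular $S=\Gamma^T\Gamma/n$ satisfies $\|S-I\|\lesssim\log n/\sqrt n$. The matrices in the definition of $T$ are $S^{-1/2}(\Gamma_{\mathcal K}^T\Gamma_{\mathcal K}-|\mathcal K|S)S^{-1/2}$, so the second claim follows for large $n$. For bounded $n$ use $T(P_*)\le n$. ∎

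From now on let $b_0=(\log n)^{3/2}$.

**Lemma 3.2.** *Let $T(P)\le C_0\log n$ and $z\in\mathbb C^+$. For $g(x)=1/(x-z)$ and for $g(x)=x/(x-z)$,*
$$\Big\|U_P^Tg(A_P)U_P-\frac{\operatorname{tr}g(A_P)}nI\Big\|\lesssim\frac{b_0}n\|g(A_P)\|_F .$$

*Proof.* We treat real and imaginary parts separately. Each such part $g$ is the integral over $y>0$ of $\mathbf 1\{g>y\}-\mathbf 1\{g<-y\}$. These level sets are given by quadratic inequalities, so they are unions of at most two intervals. Let $g_1\ge\dots\ge g_n$ be the ordered values $|g(\mu_k(P))|$. By the definition of $T$, the norm is at most a constant times
$$\frac{\log n}n\int_0^\infty\sqrt{\#\{k:g_k>y\}}\,dy\le\frac{\log n}n\sum_k\frac{g_k}{\sqrt k}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

We now work under $\mathbf P$, and $\Sigma,P_*$ denote the rotated quantities. For $\kappa\ge\log n$ let
$$\mathcal S(\kappa)=\Big\{P:T(P)\le C_0\log n,\ \max_i|a_i(P)/\lambda_{(i)}-1|\le\kappa/\sqrt n\Big\}.$$
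Put $b=\kappa+b_0$, and assume that for a sufficiently small constant $c$
$$b\log n\le c\sqrt{n\wedge p}. \tag{3.7}$$

Let $\Gamma=X\Sigma^{-1/2}$, $W_0=\|\Gamma^T\Gamma/n-I\|$ and $W=\mathbf E[W_0\mid X,P_*]$. By (3.1) and Jensen's inequality, the $L^p$ norms of $W_0$ and $W$ are at most $C(\sqrt{\gamma_n}+\gamma_n)$. Also, $a_i(P_*)/\lambda_{(i)}$ lies between the extreme eigenvalues of the compression of $\Gamma^T\Gamma/n$ to the range of $P_*$. Lemma 2.1, (3.1) and Markov's inequality therefore show that the event
$$\Omega=\big\{P_*\in\mathcal S(\log n),\ \ W_0\vee W\le C(\sqrt{\gamma_n}+\gamma_n),\ \ X\text{ and }X(I-P_*)\text{ have maximal rank}\big\}$$
has probability at least $1-C/n$. Here maximal rank means $n\wedge p$ and $n\wedge q$, respectively. On $\Omega$, the Courant–Fischer theorem gives
$$\rho:=\mu_{\lceil\beta n\rceil}(P_*)\le(1+W_0)\lambda_{\lceil\beta n\rceil}\lesssim(1+\gamma_n)\lambda_{\lceil\beta n\rceil}. \tag{3.8}$$

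For $P\in\mathcal G$ and $t\ge0$ define
$$\Phi(t)=\sum_k[\mu_k(P)\wedge t-\mu_k(P_*)\wedge t],\qquad \tilde\Phi(t)=\Phi(t)+\sum_i[a_i(P)\wedge t-a_i(P_*)\wedge t],$$
and let $u(t)=1\wedge\min_i|t/\lambda_{(i)}-1|$.

**Lemma 3.3.** *Let $\varepsilon_0=Cb\log n/\sqrt n$ with $C$ large. On $\Omega$, for all $P\in\mathcal S(\kappa)$ and $t\ge0$:*

*(a) $|\Phi(t)|\le\varepsilon_0(t+\rho)$.*

*(b) If $\gamma_n\le1/64$ and $u(t)\ge\sqrt{\gamma_n}$, then $|\tilde\Phi(t)|\le\varepsilon_0\sqrt{\gamma_n}\,t/u(t)$.*

*Proof.* Let $z=te^{i\varphi}\in\mathbb C^+$, $\mu_k=\mu_k(P_*)$ and $s_*=s_{P_*}(z)$. We compare $G_P$ with the diagonal matrix
$$G=z(\Lambda^{-1}+s_*I)=z\Lambda^{-1}-I+MI,\qquad M=\frac1n\sum_k\frac{\mu_k}{\mu_k-z},$$
whose imaginary part is positive definite. Put $\Xi_P=G^{-1}(G_P-G)$. All bounds below apply to $P_*$ as well.

(a) Let $K=\sum_{k\le n}\eta^2/|\mu_k-z|^2\le n$. Then $\operatorname{Im}s_*=K/(n\eta)$ and $|s_*|\le\sqrt{K/n}/\eta$. At least $(1-\beta)n$ of the eigenvalues of $A_{P_*}$ are at most $\rho$, so
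$$K\ge(1-\beta)\,n\eta^2/(t+\rho)^2 .$$
By (3.2), $\|(A_P-z)^{-1}\|_F^2\le(K+2m)/\eta^2$. For $K\ge1$, Lemma 3.2 and (3.2) give
$$\|U_P^T(A_P-z)^{-1}U_P-s_*I\|\lesssim\frac{b_0\sqrt K}{n\eta}=\frac{b_0}{\sqrt K}\operatorname{Im}s_* .$$
Furthermore $\|(\Lambda^{-1}+s_*I)^{-1}\|\le1/\operatorname{Im}s_*$, and
$$\frac{|1/a_i(P)-1/\lambda_{(i)}|}{|1/\lambda_{(i)}+s_*|}\le\frac{2\kappa/\sqrt n}{|1+\lambda_{(i)}s_*|}\le\frac{2\kappa}{\sqrt n}\Big(1+\frac{|s_*|}{\operatorname{Im}s_*}\Big)\le\frac{4\kappa}{\sqrt K}.$$
By (3.5) we conclude that
$$\|\Xi_P\|\lesssim\frac{b(t+\rho)}{\eta\sqrt n} \tag{3.9}$$
whenever the right side is below a small constant.

Next, $|\log\det a(P)-\log\det a(P_*)|\lesssim\kappa/\sqrt n$. By (3.4) and (3.6), the lists $\mu(P_*)$ and $\mu(P)$ therefore satisfy the hypothesis of Lemma 3.1 with $\delta=Cb(t+\rho)/(t\sqrt n)$. Since $\delta\ge1/n$, this proves (a).

(b) Write $u=u(t)$ and
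$$Q^2=\sum_k\frac{\mu_k^2}{|\mu_k-z|^2},\qquad \chi=\frac{t\sqrt p}{n\eta u}.$$
On $[0,\infty)$ the function $x/|x-z|$ is unimodal and bounded by $t/\eta$. Hence $Q\le\sqrt p\,t/\eta$. Also $|M|\le\sqrt p\,Q/n$. We claim that
$$\|G^{-1}\|\,\frac{Q+t/\eta}n\le24\chi\qquad\text{if }\chi\le1. \tag{3.10}$$

If $|M|\le u/2$, every diagonal entry of $G$ has modulus at least $u/2$. The left side of (3.10) is then at most $4\chi$.

If $|M|>u/2$, then $Q\ge un/(2\sqrt p)\ge4\sqrt p$, because $u\ge8\gamma_n$. The terms with $\mu_k>2t$ contribute at most $4p\le Q^2/4$ to $Q^2$. It follows that
$$\operatorname{Im}M=\frac\eta n\sum_k\frac{\mu_k}{|\mu_k-z|^2}\ge\frac{\eta Q^2}{4nt}.$$
We have $\|G^{-1}\|\le1/\operatorname{Im}M$ and $t/(\eta Q)\le2\chi$. So the left side of (3.10) is at most $8\chi+16\chi^2$, and the claim is proved.

Now write $G_P=G+e+E$, with
$$e=z(a(P)^{-1}-\Lambda^{-1}),\qquad E=U_P^TA_P(A_P-z)^{-1}U_P-MI.$$
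By (3.2), $\|A_P(A_P-z)^{-1}\|_F^2\le Q^2+2mt^2/\eta^2$, and the normalised trace of this matrix differs from $M$ by $|z(s_P-s_*)|\le\pi mt/(n\eta)$. Lemma 3.2 yields $\|E\|\lesssim b_0(Q+t/\eta)/n$.

Put $\Xi_P^0=(z\Lambda^{-1}-I)^{-1}e$. Since $t/|t-\lambda_{(i)}|\le2/u$, we have $\|\Xi_P^0\|\lesssim\kappa/(u\sqrt n)\le\kappa/\sqrt p$. By (3.7), $\|\Xi^0_P\|\le1/4$. Moreover, (3.10) gives
$$\|\Xi_P-\Xi_P^0\|=\|G^{-1}(E-M\Xi_P^0)\|\lesssim b\chi .$$
When $b\chi$ is small, (3.4) and (3.6) show that
$$\sum_{k\le q}\operatorname{Log}(z-\mu_k(P))+\sum_i\operatorname{Log}(z-a_i(P))$$
equals $\operatorname{tr}\operatorname{Log}(I+\Xi_P^0)-\operatorname{tr}\operatorname{Log}(I+\Xi_P)$ plus a term that does not depend on $P$. This difference of traces is $O(b\chi)$. Applying Lemma 3.1 to the combined lists $(a,\mu)$, with $\delta=Cb\sqrt p/(nu)$, proves (b). ∎

Let $\pi(\cdot\mid X)$ be the conditional density of $P_*$ given $X$ under $\mathbf P$, with respect to $\operatorname{vol}$.

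**Lemma 3.4.** *On $\Omega$, for all $P\in\mathcal S(\kappa)$,*
$$\log\frac{\pi(P_*\mid X)}{\pi(P\mid X)}\le\Upsilon:=\frac{Cp\,b\log n\,(L+\log n)}{\sqrt{n\wedge p}} .$$

*Proof.* Let $B$ be the diagonal matrix of the $\lambda_j$, $j\notin\mathcal J$. Given $P_*$, the two blocks of $\Sigma$ are independent Haar rotations of $\Lambda$ and $B$. Therefore
$$\pi(P\mid X)\propto\exp\big(\Psi_\Lambda(a(P))+\Psi_B(\mu(P))\big),$$
where
$$\Psi_B(x)=\log\int\exp\Big(-\frac n2\operatorname{tr}\big(\operatorname{diag}(x)\,OB^{-1}O^T\big)\Big)dO$$
and $\Psi_\Lambda$ is defined in the same way. Both functions are smooth, symmetric and convex.

*Step 1: the gradient.* Let $x=(a(P_*),\mu(P_*))\in\mathbb R^p$, and let $v_1,\dots,v_p$ be corresponding eigenvectors of the two compressions. The gradient of $\Psi_\Lambda+\Psi_B$ at $x$ is $-(n/2)\,\omega$, where
$$\omega_k=\mathbf E[v_k^T\Sigma^{-1}v_k\mid X,P_*]\in[1/\lambda_1,1/\lambda_p].$$
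By symmetry and convexity, $\omega_k$ is a non-increasing function of $x_k$ within each block. We also have
$$|x_k\omega_k-1|\le W\qquad\text{if }x_k>0. \tag{3.11}$$
To see this, let $P'$ be whichever of $P_*$ and $I-P_*$ fixes $v_k$. The unit vector $y=Xv_k/\sqrt{nx_k}$ lies in the column space of $\Gamma P'$ and satisfies $P'X^Ty=\sqrt{nx_k}\,v_k$. Hence $x_kv_k^T\Sigma^{-1}v_k=\|P'\Gamma^Ty\|^2/n$. This is a convex combination of nonzero eigenvalues of $P'\Gamma^T\Gamma P'/n$, so it lies within $W_0$ of one. Taking conditional expectations proves (3.11).

Let $x'=(a(P),\mu(P))$. Both $x$ and $x'$ sum to $\operatorname{tr}\hat\Sigma$, so convexity gives
$$\log\frac{\pi(P_*\mid X)}{\pi(P\mid X)}\le\frac n2\sum_k\omega_k(x_k'-x_k)=\frac n2\int_{1/\lambda_1}^{1/\lambda_p}D(w)\,dw,\qquad D(w)=\sum_{k:\,\omega_k>w}(x_k'-x_k). \tag{3.12}$$

*Step 2: the $\mu$-block.* Fix $w$ and write $\mu=\mu(P_*)$, $\mu'=\mu(P)$. In this block the indices with $\omega_k>w$ form a set $\{k>k_0\}$. With $\mu_0=\mu'_0=\infty$, let $t_0$ be the point of $[\mu_{k_0+1},\mu_{k_0}]$ nearest to $1/w$. Let $t_1$ be the point of $[\mu'_{k_0+1},\mu'_{k_0}]$ nearest to $t_0$. By (3.11), $t_0\le(1+W)/w$, and $|wt_0-1|\le W$ if $p\le n$.

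On $[0,\infty)$, the concave function $\Theta(t)=\sum_k\mu_k\wedge t-k_0t$ attains its maximum $\sum_{k>k_0}\mu_k$ at $t_0$. Likewise $\Theta+\Phi$ attains its maximum $\sum_{k>k_0}\mu_k'$ at $t_1$. Thus
$$\sum_{k>k_0}(\mu_k'-\mu_k)\le\Phi(t_1). \tag{3.13}$$
Both (3.12) and (3.13) hold for every $P\in\mathcal G$.

Between $t_0$ and $t_1$ the slope of $\Theta+\Phi$ is a nonzero integer of constant sign. Since $\Theta(t_1)\le\Theta(t_0)$, this implies $|t_1-t_0|\le\Phi(t_1)-\Phi(t_0)$. By Lemma 3.3(a) and $\varepsilon_0\le1/2$,
$$|t_1-t_0|\le4\varepsilon_0(t_0+\rho). \tag{3.14}$$

In the $a$-block, $\omega_i>w$ implies $a_i(P_*)\le(1+W)/w$, so this block contributes $O(\kappa(1+W)/(w\sqrt n))$ to $D(w)$. Combining this with (3.13), (3.14) and Lemma 3.3(a),
$$D(w)\lesssim\varepsilon_0\big((1+\gamma_n)/w+\rho\big). \tag{3.15}$$

*Step 3: integration.* Fix a small constant $\gamma_0<\beta\wedge1/64$. If $\gamma_n\ge\gamma_0$, then (3.15) and (3.8) give $n\int D\lesssim n(1+\gamma_n)\varepsilon_0L\lesssim p\,\varepsilon_0L$. This proves the lemma in this case.

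If $\gamma_n<\gamma_0$, then $\rho=0$, $W\lesssim\sqrt{\gamma_n}$ and, by (3.7), $\varepsilon_0\le\sqrt{\gamma_n}$. Hence there is $C_1\ge1$ such that the logarithms of
$$wt_1,\qquad \omega_i\lambda_{(i)},\qquad a_i(P)/\lambda_{(i)},\qquad a_i(P_*)/\lambda_{(i)}\qquad(i\le m)$$
are all at most $C_1\sqrt{\gamma_n}$ in modulus. Let $\ell(w)=\min_i|\log(w\lambda_{(i)})|$, and suppose that $\ell(w)\ge4C_1\sqrt{\gamma_n}$.

For $i\le m$, both $a_i(P)$ and $a_i(P_*)$ then lie below $t_1$ if $\omega_i>w$, and both lie above $t_1$ otherwise. With (3.13) this gives $D(w)\le\tilde\Phi(t_1)$. Moreover $u(t_1)\ge\frac12(1\wedge\frac34\ell(w))\ge\sqrt{\gamma_n}$, so Lemma 3.3(b) applies.

Using (3.15) for the remaining $w$, we obtain in all cases
$$D(w)\lesssim\frac{\varepsilon_0\sqrt{\gamma_n}}w\Big(1+\sum_{i\le m}\frac1{\sqrt{\gamma_n}+|\log(w\lambda_{(i)})|}\Big).$$
Therefore $n\int D\lesssim n\varepsilon_0\sqrt{\gamma_n}(L+\log n)\lesssim\sqrt p\,b\log n\,(L+\log n)$, as required. ∎

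The last lemma shows that the overlap condition determines the eigenvalues.

**Lemma 3.5.** *Let $\max\mathcal J\le\beta n$, and let $\delta=b_0/(\tau\sqrt n)$ be below a small constant. Put $z_j=\hat\lambda_j(1+iC_2b_0/\sqrt n)$ for a large constant $C_2$. If $T(P)\le C_0\log n$ and $\operatorname{ov}(P)\ge\tau$, then the $a_i(P)$ agree, up to factors $1+O(\delta)$, with the numbers $1/|\hat s(z_j)|$, $j\in\mathcal J$, arranged in decreasing order.*

*Proof.* Let $v_i$ be the columns of $V$. Since $\operatorname{ov}(P)=\det(\langle v_i,\hat\theta_j\rangle)^2$, there is a bijection $i\mapsto j(i)\in\mathcal J$ with $\langle v_i,\hat\theta_{j(i)}\rangle^2\ge\tau/(m!)^2$ for all $i$. Fix $i$ and let $j=j(i)$, $z=z_j$. Taking imaginary parts gives
$$|(H_P^{-1})_{ii}|\gtrsim\tau/\eta.$$

At least $(1-\beta)n$ eigenvalues of $A_P$ lie in $[0,\hat\lambda_j]$. Hence $n\eta\operatorname{Im}s_P\ge(1-\beta)C_2^2b_0^2/2$. For large $C_2$, Lemma 3.2 shows that $E=U_P^T(A_P-z)^{-1}U_P-s_PI$ has norm at most $\frac12\operatorname{Im}s_P$. Inverting $a^{-1}+s_PI+E$ by a Neumann series in (3.5), we find
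$$|(H_P^{-1})_{ii}|\le\frac2{|z|\,|1+a_is_P|}.$$
The two bounds give $|1+a_is_P|\lesssim\delta$. By (3.2),
$$a_i|s_P-\hat s|\lesssim a_i/(n\eta)\le a_i\operatorname{Im}s_P\lesssim\delta .$$
Thus $a_i|\hat s(z_j)|=1+O(\delta)$. Sorting both lists preserves this bound. ∎

**Proof of Theorem 2.1.** The coverage statements follow from Lemma 2.1 and (3.1).

Take $\kappa=\log n$ in (i) and $\kappa=Cb_0/\tau$ in (ii). The assumption $\varepsilon\le1$ implies (3.7), and $c_\alpha\le C_0\log n$ by Lemma 2.1. In (i), $\mathcal C_\Lambda\subset\mathcal S(\kappa)$. In (ii), Lemma 3.5 applied to $P$ and to $P_*$ shows that $\mathcal C_\tau\subset\mathcal S(\kappa)$ on $\Omega\cap\{\operatorname{ov}(P_*)\ge\tau\}$.

The volume $v=\operatorname{vol}(\mathcal S(\kappa))$ is a function of $X$ alone. Integrating Lemma 3.4 over $\mathcal S(\kappa)$ gives $v\,\pi(P_*\mid X)\le e^\Upsilon$ on $\Omega$. Consequently
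$$\mathbf P\big(\Omega,\ P_*\in\mathcal D,\ \operatorname{vol}(\mathcal D)\le ve^{-\Upsilon}/n\big)\le\mathbf E\Big[\mathbf 1\{\operatorname{vol}(\mathcal D)\le ve^{-\Upsilon}/n\}\int_{\mathcal D}\pi\,\mathbf 1\{v\pi\le e^\Upsilon\}\,d\operatorname{vol}\Big]\le\frac1n .$$
Since $m(p-m)\ge p/2$, we have $(\Upsilon+\log n)/(m(p-m))\le\varepsilon$. The theorem follows. ∎

**Proof of Theorem 2.2.** In this proof constants may also depend on the quantities in (A). Let $\mathcal S=\mathcal S(\kappa)$ with $\kappa=Cb_0n^{1/4}$.

With probability tending to one, $\Omega$ holds, $\mathcal C'\subset\mathcal S$, and $\|\hat\Sigma\|\le r_0$ for a constant $r_0$. By passing to subsequences we may fix a realisation on which these properties hold eventually and the empirical spectral distribution converges to $F$.

Put $h(z)=z(1+\lambda s(z))$. By (3.9) and (3.2), $H_P(z)\to h(z)I$ for each $z\in\mathbb C^+$, uniformly over $P\in\mathcal S$. So $1/h$ is a limit of transforms of probability measures on $[0,r_0]$, and $\nu$ exists. The real and imaginary parts of the functions $(z-x)^{-1}$ span a dense subspace of $C[0,r_0]$. Hence, for continuous $g$,
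$$\sup_{P=VV^T\in\mathcal S}\Big\|V^Tg(\hat\Sigma)V-\Big(\int g\,d\nu\Big)I\Big\|\to0. \tag{3.16}$$

*Upper bound in (i).* For continuous $g>0$, (3.16) and (3.3) give
$$\limsup\,2\log\operatorname{rad}(\mathcal S)\le\log\int g\,d\nu-\int\log g\,dF .$$
By the Donsker–Varadhan formula, the infimum of the right side over $g$ is $-\operatorname{KL}(F\|\nu)$.

*Lower bound in (i).* We may assume that $\operatorname{KL}(F\|\nu)<\infty$. Cover $[0,r_0]$ by finitely many disjoint intervals of length at most $\epsilon$ whose endpoints are not atoms of $F$ or $\nu$. Let $F_i,\nu_i$ be their masses and $\Pi_i$ the corresponding spectral projectors of $\hat\Sigma$. Define
$$\mathcal U=\Big\{P=VV^T:\sum_i\|V^T\Pi_iV-\nu_iI\|\le\epsilon\Big\}.$$
By (3.16), $P_*=V_*V_*^T$ satisfies $V_*^T\Pi_iV_*\to\nu_iI$.

For a standard Gaussian $p\times m$ matrix $Z$, put
$$\tilde Z=\sum_{F_i>0}\sqrt{\nu_i/F_i}\,\Pi_iZ+\sum_{F_i=0}\Pi_i(Z+\sqrt p\,V_*).$$
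Then $\tilde Z^T\Pi_i\tilde Z/p\to\nu_iI$ in probability. So the projector onto the column space of $\tilde Z$ lies in $\mathcal U$ with probability tending to one. The relative entropy of the law of $\tilde Z$ with respect to that of $Z$ is
$$\frac{mp}2\Big(\sum_{F_i>0}\Big[\nu_i-F_i+F_i\log\frac{F_i}{\nu_i}\Big]+\sum_{F_i=0}\nu_i+o(1)\Big)\le\frac{mp}2\big(\operatorname{KL}(F\|\nu)+o(1)\big).$$
The column space of $Z$ is uniformly distributed. The inequality $\mathbb Q'(A)\log(1/\mathbb Q(A))\le\operatorname{KL}(\mathbb Q'\|\mathbb Q)+\log2$ therefore yields $\operatorname{vol}(\mathcal U)\ge R^{mp}e^{-o(p)}$.

Fix $\xi\in(0,1/2)$. For $P\in\mathcal U$ we have
$$\|H_P(z)^{-1}-h(z)^{-1}I\|\lesssim\epsilon/\eta^2+\epsilon/\eta,\qquad |a_i(P)-a_i(P_*)|\lesssim\epsilon.$$
Also $|h(z)|\lesssim1/\eta$ for $|z|\le r_0$. If $\epsilon$ is small enough in terms of $\xi$, then (3.4) and (3.6) show that the function $\Delta$ of Lemma 3.1 for the lists $\mu(P_*),\mu(P)$ satisfies $|\Delta(z)|\le\xi$ whenever $|z|\le r_0$ and $\eta\ge\xi^2$.

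That lemma bounds $\Phi$ on $[\xi,r_0]$. For $t<\xi$ we have $|\Phi(t)|\le m\xi$, and $\Phi$ is constant beyond $r_0$. Hence $\sup_t|\Phi(t)|\lesssim\xi\log(1/\xi)$. By (3.12) and (3.13),
$$\pi(P_*\mid X)\le e^{Cn\xi\log(1/\xi)}\,\pi(P\mid X)\qquad\text{for all }P\in\mathcal U.$$
Integrating over $\mathcal U$ and letting $\xi\to0$ gives $\pi(P_*\mid X)\le R^{-mp}e^{o_{\mathbf P}(p)}$. For $0<\delta<R$, it follows that
$$\mathbf P\big(P_*\in\mathcal D,\ \operatorname{rad}(\mathcal D)\le R-\delta\big)\le(R-\delta)^{m(p-m)}(R-\delta/2)^{-mp}+o(1)\to0 .$$
For $\delta\ge R$ the probability is zero.

*Part (ii).* The identity $\operatorname{Im}h=|h|^2\operatorname{Im}(-1/h)$ reads
$$\eta+\gamma\lambda\int\frac{\eta y\,dF(y)}{|y-z|^2}=|h(z)|^2\int\frac{\eta\,d\nu(y)}{|y-z|^2}.$$
Let $\eta\to0$ and use the continuity of $h$. This gives $\gamma\lambda x\,dF(x)=|h(x)|^2d\nu(x)$ on $(0,\infty)$, which is (2.2).

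Since $\gamma\ne1$, the nonzero eigenvalues of $\hat\Sigma$ lie in a fixed interval $[r_1,r_0]\subset(0,\infty)$ with probability tending to one. For $\gamma>1$ there are in addition atoms $F(\{0\})=1-1/\gamma$ and $\nu(\{0\})=1/(1+\lambda s(0))$, and we define $f(0)$ as their ratio. In both cases $f$ is continuous on a compact set containing the spectrum of $\hat\Sigma$, and
$$\int f\,d\nu=1,\qquad \int\log f\,dF=\operatorname{KL}(F\|\nu).$$

For fixed $\eta$, $\hat s(x+i\eta)\to s(x+i\eta)$ uniformly on $[r_1,r_0]$, and $\hat s(0)\to s(0)$ if $\gamma>1$. Also $s(x+i\eta)\to s(x)$ uniformly on $[r_1,r_0]$ as $\eta\to0$. So for small $\eta$, with probability tending to one,
$$\max_j|\iota_j/\gamma_n-f(\hat\lambda_j)|\le\delta/2 .$$
Together with (3.16) this gives $\mathbb P(P_*\in\mathcal E)\to1$. It also gives
$$\mathcal E\subset\{P:\operatorname{tr}\big(P(f(\hat\Sigma)+\tfrac\delta2I)\big)\le(1+2\delta)m\}.$$
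By (3.3),
$$\operatorname{rad}(\mathcal E)^2\le(1+2\delta)\exp\Big(-\int\log(f+\delta/2)\,dF\Big)+o_{\mathbb P}(1)\le(1+2\delta)R^2+o_{\mathbb P}(1).\qquad∎$$
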